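\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\alibi}{L^{\star}}
\newcommand{\tM}{\widetilde M}

\title{Positional LSH from Coin Tosses:\\
A Scalar Proof of the Block Approximation Theorem for ALiBi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention with Linear Biases (ALiBi) damps attention weights exponentially in the distance between tokens. Wolfson and Wagner showed that its bias matrix is approximated, in the spectral norm and the max-norm, by an average of random binary masks with short contiguous blocks. Their proof rests on a matrix Bernstein inequality for unbounded summands. We prove the whole theorem from tail bounds for the binomial distribution. We sample masks whose rows, extended to all integers, have a common sum. The spectral error is then controlled by this one sum and by the \emph{downward} deviations of the entries, and both are binomial lower tails. The block size bound becomes a one-line union bound.
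\end{abstract}

\section{Introduction}

A transformer can favor nearby tokens softly, by damping attention with distance, or rigidly, by confining it to local windows. ALiBi \cite{press} takes the first approach. Wolfson and Wagner \cite{ww} showed that it can be reduced to the second. They apply locality-sensitive hashing (LSH) to token positions, and prove that the average of a few of the resulting block-diagonal masks is close to the ALiBi matrix. A near-linear time algorithm for approximate ALiBi-biased attention follows.

Their proof, the only one we are aware of, has three main ingredients:
\begin{itemize}
\item \emph{Random binning} with Gamma-distributed widths \cite{rr}, which supplies masks with the right mean;
\item \emph{Matrix concentration}, namely Tropp's subexponential matrix Bernstein inequality \cite{tropp}, which is derived from Lieb's concavity theorem and is applied after bounding all moments of a centered mask;
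\item \emph{Sub-gamma tail estimates}, which bound the block sizes.
\end{itemize}

In this work we give a proof that invokes none of these results. We define a discrete version of random binning by tossing a coin, and read off its mean from a symmetry. We then bound the spectral norm of the error by its largest absolute row sum.

The obstacle to summing entrywise error bounds along a row is that a far-away entry has a tiny mean, and can overshoot it by a huge factor. However, it cannot fall much \emph{below} its mean, and the bounds on these shortfalls form a geometric series. Our main observation is that the overshoots never need to be estimated individually. Their total is determined by the total shortfall and the row sum, and the row sum is just the average block length.

Section~\ref{sec:plsh} contains the complete proof. The only concentration result it quotes is Hoeffding's scalar inequality, which gives the max-norm bound just as in \cite{ww}.

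\section{Our Results in Detail}\label{sec:results}

We write $[n]=\{1,\ldots,n\}$ and $x_+=\max\{x,0\}$. For a matrix $M$, the spectral norm is $\norm{M}$, the largest absolute entry is $\norm{M}_{\max}$, and the largest Euclidean norm of a row is $\norm{M}_{2,\infty}$. A \emph{contiguous mask} is the binary matrix of a partition of $[n]$ into intervals, called blocks: $M_{ij}=1$ exactly when $i$ and $j$ share a block.

\textbf{ALiBi.}
Fix a bandwidth $\sigma>0$, and put $\phi=e^{-1/\sigma}$ and $p=1-\phi$. The ALiBi matrix is $\alibi_{ij}=\phi^{|i-j|}$. The error scale used in \cite{ww} is
\[
\Psi_\sigma=1+\sigma+\frac{e^{1/\sigma}+1}{e^{1/\sigma}-1}=\sigma+\frac2p .
\]

We prove the main theorem of \cite{ww} in the following explicit form.

\begin{theorem}[{\cite[Theorem 2.1]{ww}}]\label{thm:main}
For every $n\geq1$ and $\sigma>0$, some distribution $\mathcal M$ over $n\times n$ contiguous masks has mean $\alibi$ and the following properties. For any $s\geq1$, draw $s$ masks independently from $\mathcal M$, and denote their average by $\tM$ and their largest block size by $b_{\max}$. Then for all $\varepsilon>0$ and $\delta\in(0,1/e)$,
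\begin{align}
\E\norm{\alibi-\tM}&\leq 8\Psi_\sigma\sqrt{\frac{\ln n}{s}},\label{eq:exp}\\
\Pr[\norm{\alibi-\tM}\geq\varepsilon]&\leq n\exp\left(-\frac{s}{150}\min\left\{\frac{\varepsilon^2}{\Psi_\sigma^2},\frac{\varepsilon}{\Psi_\sigma}\right\}\right),\label{eq:tail}\\
\Pr[\norm{\alibi-\tM}_{\max}\geq\varepsilon]&\leq 2n^2e^{-2s\varepsilon^2},\label{eq:max}\\
\Pr[b_{\max}>1+\sigma(3\ln(s/\delta)+2)]&<\delta.\label{eq:block}
\end{align}
\end{theorem}

The original statement has unspecified universal constants in place of $8$ and $1/150$ (both are written $C$ there, and are obtained separately). Its version of \eqref{eq:exp} also allows an extra term $C\Psi_\sigma(\log n)/s$, which does not arise in our argument. Otherwise the statements coincide. In particular, \eqref{eq:block} does not depend on $n$.

\textbf{Attention.}
For completeness we also recover the algorithmic consequence. An instance consists of queries $q_i\in\R^d$, keys $k_j\in\R^d$, and a value matrix $V$ with $n$ rows and $O(d)$ columns. Let $A_{ij}=\exp(q_i^Tk_j/\sqrt d)$, except that $A_{ij}=0$ for $j>i$ in the causal case. Let $P$ be $A$ with each row rescaled to sum to one. The ALiBi-biased output is
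\[
T^\star_{ij}=\frac{\sum_kP_{ik}\alibi_{ik}V_{kj}}{\sum_kP_{ik}\alibi_{ik}},
\]
and $\widetilde T^\star$ is given by the same formula with $\tM$ in place of $\alibi$.

\begin{theorem}[{\cite[Theorem 2.2]{ww}}]\label{thm:alg}
Suppose $\delta\in(0,1/e)$ and $s\geq\ln(n/\delta)$. For a suitable universal constant $C$, put
\[
\Delta_P=C\min\{\Psi_\sigma\norm{P}_{2,\infty},1\}\sqrt{\frac{\ln(n/\delta)}{s}},
\qquad
\beta^\star_P=\min_i\sum_kP_{ik}\alibi_{ik}.
\]
With probability at least $1-\delta$, the sampled masks have both of the following properties.
\begin{enumerate}
\item Given the masks, every instance has $\widetilde T^\star$ computable in time $O(nd(\sigma s\ln(s/\delta)+1))$.
\item Every instance with $\Delta_P<\beta^\star_P$ satisfies $\norm{T^\star-\widetilde T^\star}_{\max}\leq\frac{2\Delta_P}{\beta^\star_P-\Delta_P}\norm{V}_{\max}$.
\end{enumerate}
\end{theorem}

\section{Positional LSH}\label{sec:plsh}

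This section proves Theorem~\ref{thm:main}.

\subsection{Positional LSH for ALiBi via Coin Tosses}\label{sec:coin}

We choose the block containing the origin, and repeat it periodically.

\begin{definition}\label{def:coin}
Toss a coin with heads probability $p$ until the second head appears. Let $X$ count the tails before the first head and $Y$ the tails between the two heads. Put $B=X+Y+1$, and tile $\Z$ by the blocks $\{-X,\ldots,Y\}+\ell B$ for $\ell\in\Z$. Set $M_{ij}=1$ if $i,j\in\Z$ share a block and $M_{ij}=0$ otherwise. Let $\mathcal M$ be the law of the restriction of $M$ to $[n]\times[n]$.
\end{definition}

Thus $X$ and $Y$ are independent, and each equals $k\geq0$ with probability $p\phi^k$. Throughout this section the entries of $M$, $\tM$ and $\alibi$ are indexed by all of $\Z$, while norms refer to the $n\times n$ restrictions.

\begin{lemma}\label{lem:mean}
$\E M_{ij}=\alibi_{ij}$ for all $i,j\in\Z$.
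\end{lemma}
\begin{proof}
Each tiling of $\Z$ by intervals of length $b$ comes from exactly one pair $(X,Y)$, and so has probability $p^2\phi^{b-1}$. This depends only on $b$, so the law of the tiling is invariant under shifts. Hence
\[
\E M_{ij}=\E M_{0,|i-j|}=\Pr[Y\geq|i-j|]=\phi^{|i-j|}.\qedhere
\]
\end{proof}

Every row of $M$ sums to $B$, and therefore every row of $\alibi$ sums to $\E B$. Since $B+1$ is the number of tosses made, $\E B=2/p-1$.

\subsection{Approximation in Matrix Norms}\label{sec:norms}

Let $F=\alibi-\tM$. We may assume $n\geq2$, since the diagonal of $F$ is zero. By Lemma~\ref{lem:mean}, $s\tM_{ij}$ is binomial with $s$ trials and mean $s\alibi_{ij}$. Hoeffding's inequality \cite{hoeffding} says that an average of $s$ independent $[0,1]$-valued variables is at distance $\varepsilon$ or more from its mean with probability at most $2e^{-2s\varepsilon^2}$. Summing over the $n^2$ entries gives \eqref{eq:max}.

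For the spectral norm, let $\bar B$ be the average of the $s$ sampled values of $B$, and define the \emph{excess length} and the \emph{shortfall} by
\[
U=\bar B-\E B,\qquad S=\max_{i\in[n]}\sum_{j\in\Z}(F_{ij})_+ .
\]
The spectral norm of a symmetric matrix is at most its largest absolute row sum (consider a coordinate of largest modulus in an eigenvector). Since $|x|=2x_+-x$ and every row of $F$ sums to $-U$,
\begin{equation}\label{eq:key}
\norm{F}\leq\max_{i\in[n]}\sum_{j\in\Z}|F_{ij}|=2S+U.
\end{equation}
We bound both terms with Chernoff's estimate for the lower tail.

\begin{fact}\label{fct:chernoff}
If $H$ is binomial with mean $\mu>0$, then for all $\lambda,a\geq0$,
\[
\E e^{\lambda(\mu-H)}\leq e^{\mu\lambda^2/2}
\qquad\text{and}\qquad
\Pr[H\leq\mu-a]\leq e^{-a^2/(2\mu)}.
\]
\end{fact}
\begin{proof}
With $N$ trials, $\E e^{-\lambda H}=(1+\frac\mu N(e^{-\lambda}-1))^N\leq e^{\mu(e^{-\lambda}-1)}\leq e^{\mu(-\lambda+\lambda^2/2)}$. The second bound is Markov's inequality with $\lambda=a/\mu$.
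\end{proof}

\begin{lemma}\label{lem:short}
$\E\exp\left(\frac{\lambda S}{2\Psi_\sigma}\right)\leq2n\,e^{\lambda^2/(2s)}$ for all $\lambda\geq0$.
\end{lemma}
\begin{proof}
Let $Z_{ij}=F_{ij}/\sqrt{\alibi_{ij}}$. Fact~\ref{fct:chernoff}, applied to $H=s\tM_{ij}$ with parameter $\lambda/(s\sqrt{\alibi_{ij}})$, gives $\E e^{\lambda Z_{ij}}\leq e^{\lambda^2/(2s)}$. Next,
\[
W:=\sum_{j\in\Z}\sqrt{\alibi_{ij}}=\frac{1+\sqrt\phi}{1-\sqrt\phi}=\frac{(1+\sqrt\phi)^2}{p}\leq\frac4p\leq2\Psi_\sigma .
\]
The weights $w_{ij}=\sqrt{\alibi_{ij}}/W$ sum to one in each row, so by convexity
\[
\exp\left(\frac{\lambda S}{2\Psi_\sigma}\right)
\leq\max_{i\in[n]}\exp\Big(\lambda\sum_{j\in\Z}w_{ij}(Z_{ij})_+\Big)
\leq\sum_{i\in[n]}\sum_{j\in\Z}w_{ij}\left(1+e^{\lambda Z_{ij}}\right).
\]
Now take expectations.
\end{proof}

\begin{lemma}\label{lem:excess}
$\Pr[U>\Psi_\sigma y]\leq e^{-sy^2/(1+y)}$ for all $y>0$.
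\end{lemma}
\begin{proof}
Generate the $s$ masks one after another from a single infinite sequence of tosses. The $2s$-th head comes at toss number $s(\bar B+1)=s(U+2/p)$. If $U>\Psi_\sigma y\geq2y/p$, this exceeds $N=\lfloor2s(1+y)/p\rfloor$, so the number $H$ of heads in the first $N$ tosses is at most $2s-1$. The mean $\mu=Np$ of $H$ lies between $2s(1+y)-1$ and $2s(1+y)$. By Fact~\ref{fct:chernoff},
\[
\Pr[H\leq2s-1]\leq\Pr[H\leq\mu-2sy]\leq e^{-2s^2y^2/\mu}\leq e^{-sy^2/(1+y)}.\qedhere
\]
\end{proof}

\paragraph{Expectation.}
We have $\E U=0$. Jensen's inequality and Lemma~\ref{lem:short} with $\lambda=\sqrt{2s\ln(2n)}$ therefore turn \eqref{eq:key} into
\[
\E\norm{F}\leq2\,\E S\leq4\Psi_\sigma\left(\frac{\ln(2n)}{\lambda}+\frac{\lambda}{2s}\right)=4\Psi_\sigma\sqrt{\frac{2\ln(2n)}{s}} .
\]
Since $\ln(2n)\leq2\ln n$, this proves \eqref{eq:exp}.

\paragraph{Concentration.}
Put $y=\varepsilon/(5\Psi_\sigma)$. By \eqref{eq:key}, $\norm F\geq\varepsilon$ forces $S\geq2\Psi_\sigma y$ or $U>\Psi_\sigma y$. We bound the first event by Markov's inequality and Lemma~\ref{lem:short} with $\lambda=sy$, and the second by Lemma~\ref{lem:excess}. As $2n+1\leq n^3$,
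\[
\Pr[\norm F\geq\varepsilon]\leq2n\,e^{-sy^2/2}+e^{-sy^2/(1+y)}\leq n^3e^{-s\min\{y^2,y\}/2}.
\]
A probability is at most its own cube root, so the left side is also at most $n\,e^{-s\min\{y^2,y\}/6}$. Substituting for $y$ proves \eqref{eq:tail}.

\subsection{Maximal Block Size}\label{sec:block}

Let $t=\sigma(3\ln(s/\delta)+2)$. A block longer than $1+t$ requires one of the $2s$ sampled values of $X$ and $Y$ to exceed $t/2$, and each does so with probability $\phi^{\lfloor t/2\rfloor+1}\leq\phi^{t/2}$. Hence
\[
\Pr[b_{\max}>1+t]\leq2s\,\phi^{t/2}=\frac{2s}{e}\left(\frac\delta s\right)^{3/2}<\delta .
\]
This is \eqref{eq:block}, and the proof of Theorem~\ref{thm:main} is complete.\qed

\section{Near-Linear Time Approximation Algorithm}\label{sec:alg}

We deduce Theorem~\ref{thm:alg} by a condensed form of the argument in \cite[Section 4]{ww}. Take $C=450$ and $\eta=C\sqrt{\ln(n/\delta)/s}$. Consider the three events
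\[
\norm F\leq\Psi_\sigma\eta,\qquad\norm F_{\max}\leq\eta,\qquad b_{\max}-1\leq\sigma(3\ln(3s/\delta)+2).
\]
Since $s\geq\ln(n/\delta)$, we have $s\min\{\eta^2,\eta\}\geq C\ln(n/\delta)$. By \eqref{eq:tail}--\eqref{eq:block}, the events fail with probability at most $\delta^3$, $2\delta^3$ and $\delta/3$ respectively, and these add up to less than $\delta$. Assume that all three hold. They do not involve the instance.

\paragraph{Running time analysis.}
The row normalization of $P$ cancels in $\widetilde T^\star$, so we may compute with $A$ instead. Each mask contributes at most $nb_{\max}$ entries of $A$ to the numerators and denominators, for a total time of $O(ndsb_{\max})$. If $b_{\max}\geq2$, then $b_{\max}\leq2(b_{\max}-1)=O(\sigma\ln(s/\delta))$. If $b_{\max}=1$, then $\tM$ is the identity and we output $V$ in time $O(nd)$.

\paragraph{Approximation guarantee.}
Each row of $P$ is a probability vector, and each row of the $n\times n$ matrix $F$ has Euclidean norm at most $\norm F$. Hence
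\[
\sum_kP_{ik}|F_{ik}|\leq\min\{\norm F_{\max},\norm P_{2,\infty}\norm F\}\leq\Delta_P .
\]
The definition of $T^\star$ says that $\sum_kP_{ik}\alibi_{ik}(V_{kj}-T^\star_{ij})=0$, and so
\[
T^\star_{ij}-\widetilde T^\star_{ij}=\frac{\sum_kP_{ik}F_{ik}(V_{kj}-T^\star_{ij})}{\sum_kP_{ik}(\alibi_{ik}-F_{ik})}.
\]
As $|T^\star_{ij}|\leq\norm V_{\max}$, the numerator is at most $2\Delta_P\norm V_{\max}$ in absolute value. The denominator is at least $\beta^\star_P-\Delta_P$.\qed

\section{Generality: Other Contiguous Schemes}\label{sec:general}

Theorem~\ref{thm:main} leaves the choice of $\mathcal M$ free, and we chose it to keep the proof short. The spectral bounds do not depend on this choice. The next proposition, which is not needed above, covers in particular the Gamma scheme of \cite{ww}.

\begin{proposition}\label{prop:general}
There are universal constants $c,C>0$ such that every distribution over contiguous masks with mean $\alibi$ satisfies \eqref{eq:tail} with $c$ in place of $1/150$, and
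\[
\E\norm{\alibi-\tM}\leq C\Psi_\sigma\left(\sqrt{\frac{\ln n}{s}}+\frac{\ln n}{s}\right).
\]
\end{proposition}
\begin{proof}
Let $n\geq2$, and let all sums over $j$ run over $[n]$. This only decreases $W$ in each row, so Lemma~\ref{lem:short} holds with the same proof. Let $R_i$ be the size of the block containing $i$, and let $U_i$ be its sample average minus its mean. Then \eqref{eq:key} becomes $\norm F\leq2S+\max_iU_i$.

If $R_i-1>t$, the block of $i$ contains one of the two positions $i\pm(\lfloor t/2\rfloor+1)$. This has probability at most $2e^{-t/(2\sigma)}\leq2e^{-t/\Psi_\sigma}$, because $\Psi_\sigma\geq2/p\geq2\sigma$. We now use the scalar Bernstein inequality \cite[Sections 2.7--2.8]{vershynin}: if $\Pr[|Z|>t]\leq2e^{-t/K}$ for all $t\geq0$, then the average of $s$ independent copies of $Z$ is at distance $Ky$ or more from $\E Z$ with probability at most $2e^{-c_0s\min\{y^2,y\}}$, for a universal $c_0\in(0,1/2]$. With $Z=R_i-1$ and $K=\Psi_\sigma$, it gives
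\[
\Pr[\norm F\geq5\Psi_\sigma y]\leq4n\,e^{-c_0s\min\{y^2,y\}}.
\]
Since $4n\leq n^3$, taking cube roots yields the tail bound. Integrating the minimum of this bound and $1$ over $y>0$ yields the expectation bound.
\end{proof}

The block size bound, in contrast, does depend on the scheme. Cutting between each pair of adjacent positions independently with probability $p$ also has mean $\alibi$, but its longest block grows without bound as $n\to\infty$. Periodicity is what removes $n$ from \eqref{eq:block}, both here and in \cite{ww}.

\section{Related Work}\label{sec:related}

Theorems~\ref{thm:main} and~\ref{thm:alg}, and the idea of hashing positions, are due to Wolfson and Wagner \cite{ww}. Our proof of \eqref{eq:max} is theirs. They also use row sums, to bound the norm of the fixed matrix $\alibi$; we use them on the random error itself.

Definition~\ref{def:coin} is a lattice analogue of the random binning of Rahimi and Recht \cite{rr}, with two geometric variables replacing the two exponential variables that make up a Gamma width. Chen, Cheng and Liu \cite{ccl} relate random binning to P\'olya's criterion. They allow discrete widths, and note that the area under the kernel equals the mean width. Kapralov et al.~\cite{knrvz} obtain spectral guarantees for random binning on arbitrary point sets from a matrix Chernoff bound.

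The individual steps of Section~\ref{sec:norms} are classical. The row sum bound goes back to Gershgorin, the identity $|x|=2x_+-x$ is the device behind Scheff\'e's lemma \cite{scheffe}, and the passage from waiting times to binomials is standard. Half a row of $F$ is the difference between a true and an empirical tail function, so its $\ell_1$ norm is a one-dimensional Wasserstein distance. Sums of square roots of tail probabilities are familiar in that setting \cite{bl}, and general concentration results for such distances appear in \cite{fg,lei}; we do not use them. What we contribute is the reduction \eqref{eq:key} of the spectral error to binomial lower tails, and the resulting proof.

\section{Conclusions and Limitations}\label{sec:conclusion}

The block approximation theorem for ALiBi needs only scalar probability. Once the row sum is accounted for, it suffices to bound how far the entries fall below their means, and convexity combines these bounds regardless of the dependence between entries.

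We have not optimized constants. Tracking the proof in \cite{ww} gives $1/20$ where \eqref{eq:tail} has $1/150$. Our method also uses that the masks are entrywise nonnegative and that the square roots of the kernel are summable along a row. For slowly decaying kernels, or for signed random features, matrix concentration may give better bounds.

\end{document}
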